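# Undershoot of the Asymptotic MSE in ADMM-Based Compressed Sensing at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error curves of the alternating direction method of multipliers (ADMM) for compressed sensing are usually read as descending to the mean-square error (MSE) of the optimizer. We ask how far below that level the iterates can go. We consider Gaussian measurements, with a measurement ratio between the noiseless recovery threshold and one. The regularizer is real-valued, convex, separable and piecewise linear, and its breakpoints miss a positive fraction of the signal entries. The regularization parameter is at most proportional to the noise level $\sigma$, and the ADMM parameter is a fixed multiple of it. We determine $\mathrm{MSE}/\sigma^2$ at iteration $t/\sigma$ when first the dimension grows, then $\sigma\to0$, and then $t\to0$. For $\ell_1$ reconstruction of Bernoulli–Gaussian signals, this value stays bounded as the measurement ratio decreases to the Donoho–Tanner threshold, whereas that of the best tuned optimizer diverges. ADMM therefore undershoots its own limit by an arbitrarily large factor. In the same regime, the single-Gaussian prediction proposed by Hayakawa misses the undershoot and is wrong by an arbitrarily large factor. The main step is to prove that the large system limit of noiseless ADMM selects a strictly complementary dual certificate.

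## I. Introduction

Compressed sensing reconstructs a structured vector from fewer linear measurements than unknowns, often by convex optimization. For Gaussian measurements, the error of the optimizer is known precisely through approximate message passing [2] and the convex Gaussian min-max theorem (CGMT) [3]. In particular, the noise sensitivity of $\ell_1$ optimization diverges at the Donoho–Tanner threshold [4]. Celentano and Montanari [5] established a related error barrier for general convex regularizers.

Less is known about the iterates of solvers such as ADMM [6]. Hayakawa [1] proposed to predict them by a scalar process that reuses one Gaussian variable at every iteration. The derivation assumes an unproven iterative CGMT. The prediction agrees well with the simulations in [1], where the MSE of the optimizer is the level to be reached. A rigorous state evolution with memory was later obtained for a broad class of iterations [7], but it does not evaluate how low the error curve goes.

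The closest results on intermediate iterates concern early stopping. Molinari et al. [8] proved order-wise error bounds for a primal-dual method stopped at a time inversely proportional to the noise level. Osher et al. [9] showed that a Bregman flow meets the oracle estimator under an irrepresentable condition. Vaškevičius et al. [10] obtained oracle-order errors for a reparametrized gradient descent under restricted isometry. Gao et al. [11] proved model consistency of dual ascent under a nondegeneracy assumption. For ADMM, local analyses assume that the limit is nondegenerate or treat degenerate limits separately [12], [13]. These results do not give the exact transient error near the recovery threshold.

In this paper, we ask whether the MSE of the optimizer is a floor for the iterates, and whether the process of [1] answers this question correctly. In the low-noise regime of Section III, both answers are negative. The tentative estimate passes through a plateau whose height we compute. For sparse vector reconstruction near the threshold, the plateau is arbitrarily far below both the predicted curve and the best tuned optimizer. This holds even when ADMM uses the asymptotically optimal regularization parameter.

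The proof requires the dual variable of noiseless ADMM to settle strictly inside the subdifferential. Nondegeneracy in each finite dimension would not suffice, because the margins could vanish as the dimension grows. We therefore prove it directly for the large system limit.

Section II recalls the algorithm, and Section III states the main results. Section IV analyzes the prediction of [1]. Section V treats sparse vector reconstruction, and Section VI concludes. All proofs are in the appendices.

We write $\mathbf A^+$ for the pseudoinverse, $\partial f$ for the subdifferential, $f'(x;d)$ for the directional derivative, and $1_S$ for an indicator. The letter $H$ denotes a standard Gaussian variable independent of the signal variable $X$. "W.p.a. 1" means with probability approaching one as $N\to\infty$.

## II. ADMM-Based Compressed Sensing

Given $\mathbf y=\mathbf A\mathbf x+\mathbf v\in\mathbb R^M$, we estimate $\mathbf x\in\mathbb R^N$ by minimizing

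$$\tfrac12\|\mathbf y-\mathbf A\mathbf s\|_2^2+\lambda\sum_{n=1}^Nf(s_n).\tag{1}$$

Let $\rho>0$ be the ADMM parameter, and put $\gamma=\lambda/\rho$, $F=\gamma f$ and $\eta=\mathrm{prox}_F$. As in [1], the algorithm starts from $\mathbf z^{(0)}=\mathbf w^{(0)}=\mathbf 0$ and iterates

$$\begin{aligned}
\mathbf s^{(k+1)}&=(\mathbf A^\top\mathbf A+\rho\mathbf I)^{-1}\big(\mathbf A^\top\mathbf y+\rho(\mathbf z^{(k)}-\mathbf w^{(k)})\big),\\
\mathbf z^{(k+1)}&=\eta(\mathbf s^{(k+1)}+\mathbf w^{(k)}),\\
\mathbf w^{(k+1)}&=\mathbf w^{(k)}+\mathbf s^{(k+1)}-\mathbf z^{(k+1)}.
\end{aligned}$$

With $\mathbf t^{(k)}=\mathbf z^{(k)}+\mathbf w^{(k)}$ and $\mathbf J=\rho(\mathbf A^\top\mathbf A+\rho\mathbf I)^{-1}$, this becomes

$$\mathbf t^{(k+1)}=\mathbf x+\mathbf J(\mathbf z^{(k)}-\mathbf x)+(\mathbf I-\mathbf J)(\mathbf w^{(k)}+\mathbf A^+\mathbf v).\tag{2}$$

For $k\ge1$, the update is a translate of $\frac12[\mathbf I+(2\mathbf J-\mathbf I)(2\eta-\mathbf I)]$, so it is firmly nonexpansive.

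Let $\mathbf P=\mathbf A^+\mathbf A$ and $\mathbf Q=\mathbf I-\mathbf P$. Setting $\mathbf v=\mathbf0$ and letting $\rho\to0$ with $\gamma$ fixed gives the *noiseless iteration*

$$\bar{\mathbf t}^{(k+1)}=\mathbf x+\mathbf Q(\bar{\mathbf z}^{(k)}-\mathbf x)+\mathbf P\bar{\mathbf w}^{(k)}.\tag{3}$$

## III. Main Results

### A. Assumptions

**Assumption III.1.** The entries of $\mathbf x$ are i.i.d. copies of a variable $X$ with finite variance. The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/N)$, and those of $\mathbf v$ are i.i.d. $\mathcal N(0,\sigma^2)$. These three objects are independent, and $M/N\to\Delta$.

**Assumption III.2.** The function $f:\mathbb R\to\mathbb R$ is convex and piecewise linear with finitely many breakpoints. The event $S=\{X\text{ is not a breakpoint}\}$ has probability $\varepsilon>0$. Moreover,

$$\Delta_f:=\inf_{\chi\ge0}\mathrm E\big[\mathrm{dist}(H,\chi\,\partial f(X))^2\big]<\Delta<1 .$$

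Here $\Delta_f$ is the usual noiseless recovery threshold. Since $\partial f(X)$ is a singleton on $S$, we have $\varepsilon\le\Delta_f<\Delta$. No lower bound on the magnitudes of the nonzero entries is required.

**Assumption III.3.** For fixed constants $\gamma,\Theta>0$, the parameters satisfy $0<\lambda\le\Theta\sigma$ and $\rho=\lambda/\gamma$.

### B. Strict Complementarity in the Large System Limit

**Theorem III.1.** Let Assumptions III.1 and III.2 hold, and fix $\gamma>0$. There are random variables $X,\xi,Z_k,W_k$ on one probability space with the following properties.

1. For each $k$, the empirical distribution of $(x_n,\bar z_n^{(k)},\bar w_n^{(k)})$ converges in probability to the law of $(X,Z_k,W_k)$ in the 2-Wasserstein distance.
2. As $k\to\infty$, $Z_k\to X$ and $W_k\to\xi$ in $L^2$.
3. Almost surely, $\xi$ lies in the relative interior of $\partial F(X)$.

### C. Asymptotic Performance on the Plateau

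Put $q=\mathrm E[\xi^2]/\gamma^2$ and $q_S=\mathrm E[1_Sf'(X)^2]$. Then $q_S\le q\le\mathrm{Lip}(f)^2$. Define

$$\theta=\frac{\lambda}{(1-\Delta)\sigma},\qquad b=\frac{\Delta-\varepsilon}{1-\varepsilon},\qquad \nu^2=\frac{1+\theta^2q}{1-\Delta},$$

$$\omega^2=\frac{\nu^2}{b}+\frac{(1-\Delta)\,\theta^2q_S}{(1-\varepsilon)(\Delta-\varepsilon)\,b^2},$$

and

$$R_z=\varepsilon\omega^2+\frac{\theta^2q_S}{b^2},\qquad R_s=R_z+(\Delta-\varepsilon)\nu^2+\theta^2\Big(q-\frac{q_S}{b}\Big).\tag{4}$$

**Theorem III.2.** Let Assumptions III.1–III.3 hold. For every $\delta>0$ and every sufficiently small $t>0$, there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0)$ and each admissible $\lambda$, w.p.a. 1, all $k\in[t/\sigma,2t/\sigma]$ satisfy

$$\left|\frac{\|\mathbf z^{(k)}-\mathbf x\|_2^2}{N\sigma^2}-R_z\right|\le\delta,\qquad
\left|\frac{\|\mathbf s^{(k)}-\mathbf x\|_2^2}{N\sigma^2}-R_s\right|\le\delta .$$

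Moreover, the empirical distribution of $(x_n,(z_n^{(k)}-x_n)/\sigma)$ is within 2-Wasserstein distance $\delta$ of the law of

$$\big(X,\ 1_S\,(\omega H-\theta f'(X)/b)\big).$$

The denominators in (4) contain $\Delta-\varepsilon$ and not $\Delta-\Delta_f$. When $\lambda/\sigma\to0$, the formulas no longer depend on $\gamma$ or on the signal amplitudes:

$$R_z=\frac{\varepsilon(1-\varepsilon)}{(\Delta-\varepsilon)(1-\Delta)},\qquad R_s=\frac{\varepsilon}{\Delta-\varepsilon}+\frac{\Delta}{1-\Delta}.$$

## IV. Limitation of the Single-Gaussian Prediction

The process of [1] starts from $\tilde Z_0=\tilde W_0=0$. It sets $\tilde S_{k+1}=X+e$, where $(\alpha,\beta,e)$ solves

$$\min_{\alpha>0}\max_{\beta\ge0}\min_{e\in L^2}\Big\{\frac{\beta\sqrt\Delta}{2}\Big(\alpha+\frac{\sigma^2+\mathrm E[e^2]}{\alpha}\Big)-\frac{\beta^2}2-\beta\,\mathrm E[He]+\frac\rho2\mathrm E\big[(X+e-\tilde Z_k+\tilde W_k)^2\big]\Big\}.\tag{5}$$

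It then sets $\tilde Z_{k+1}=\eta(\tilde S_{k+1}+\tilde W_k)$ and $\tilde W_{k+1}=\tilde W_k+\tilde S_{k+1}-\tilde Z_{k+1}$. The same $H$ is used for all $k$.

Appendix E shows that $e$ does not depend on which optimizer $(\alpha,\beta)$ is chosen. If the optimizer is unique, as [1] assumes, then $\mathrm E[e^2]$ equals the value $\alpha^2-\sigma^2$ in [1, Claim III.2]. We call $\mathrm E[(\tilde S_k-X)^2]$ the *predicted MSE*, and put

$$R_f=\frac{\Delta_f}{\Delta-\Delta_f}.$$

**Theorem IV.1.** Let Assumptions III.1–III.3 hold, and suppose $q_S>0$. For every $\delta>0$, there are $k_0$ and $\sigma_0>0$ such that

$$\mathrm E[(\tilde S_k-X)^2]\ge(R_f-\delta)\sigma^2$$

for all $k\ge k_0$, all $\sigma\in(0,\sigma_0)$ and all admissible $\lambda$.

## V. Example: Sparse Vector Reconstruction

Let $f(s)=|s|$. Let $X$ be standard Gaussian with probability $\varepsilon\in(0,1)$ and zero otherwise. Then $q_S=\varepsilon$ and $q\le1$. The threshold $\Delta_f\in(\varepsilon,1)$ is the minimum over $\chi\ge0$ of

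$$\Psi(\chi)=\varepsilon(1+\chi^2)+2(1-\varepsilon)\,\mathrm E[(H-\chi)_+^2].$$

Denote the minimizer by $\chi_*$.

For all $\lambda,\sigma>0$, the asymptotic MSE of the optimizer of (1) satisfies

$$\mathrm{MSE}=\mathrm E\big[(\eta_*(X+\tau H)-X)^2\big]=\Delta\tau^2-\sigma^2\tag{6}$$

for some $\tau>0$ and some soft thresholding function $\eta_*$ [2]. The standard characterization for other separable convex regularizers has the same form, with another proximity operator [3]. The following bound is a low-noise form of the barriers in [4], [5]. We include it for comparison.

**Proposition V.1.** Uniformly over all solutions of (6) with $\eta_*$ nondecreasing and 1-Lipschitz, $\mathrm{MSE}\ge(R_f-o(1))\sigma^2$ as $\sigma\to0$.

The $\ell_1$ optimizer attains this bound at a parameter $\lambda_*\sim\chi_*\sigma\sqrt{\Delta-\Delta_f}$ [2], [4]. This choice satisfies Assumption III.3.

As $\Delta\downarrow\Delta_f$, the values (4) remain bounded uniformly over $\lambda\le\Theta\sigma$, while $R_f\to\infty$. Theorems III.2 and IV.1 and Proposition V.1 therefore give the following.

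**Corollary V.1.** In this example, fix $\varepsilon,\gamma,\Theta$ and any $L>1$. For every $\Delta>\Delta_f$ sufficiently close to $\Delta_f$, there is $t>0$ such that the following holds for all sufficiently small $\sigma$ and all admissible $\lambda$. At $k=\lceil t/\sigma\rceil$, w.p.a. 1, the MSEs of both $\mathbf s^{(k)}$ and $\mathbf z^{(k)}$ are at least $L$ times smaller than

- the predicted MSE at the same iteration, and
- the asymptotic MSE of every optimizer described by (6), including the $\ell_1$ optimizer for every regularization parameter.

In particular, at these parameters, either the uniqueness hypothesis or the conclusion of [1, Claim III.2] fails.

The table evaluates the formulas for $\varepsilon=0.1$, where $\Delta_f\approx0.329$ and $\chi_*\approx1.14$. The upper bounds use $q\le1$.

| $\Delta$ | $R_f$ | $R_z$ at $\lambda_*$ | $R_s$ at $\lambda_*$ | $R_z$ as $\lambda/\sigma\to0$ |
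|---|---|---|---|---|
| 0.35 | 15.5 | ≤ 0.70 | ≤ 1.16 | 0.55 |
| 0.40 | 4.62 | ≤ 0.92 | ≤ 1.73 | 0.50 |
| 0.45 | 2.71 | ≤ 1.12 | ≤ 2.48 | 0.47 |
| 0.50 | 1.92 | ≤ 1.37 | ≤ 3.57 | 0.45 |

## VI. Conclusion and Future Work

We have determined a low-noise plateau in the asymptotic MSE of ADMM. For Bernoulli–Gaussian signals near the recovery threshold, it lies far below both the MSE of the optimizer and the single-Gaussian prediction. The parameter $\rho$ and the stopping time should thus be regarded as affecting accuracy as well as speed.

Our results give no rates in $t$ or $\sigma$, and they take $\rho\to0$ with $\sigma$. They do not conflict with the agreement observed in [1] at moderate parameters. The box relaxation for binary vectors is outside Assumption III.2 and remains open here, as does the error curve for general $t$.

## Appendix A: The Limit Model

In the appendices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. For vectors, $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/N$, and $\|\cdot\|$ is the associated norm. Put

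$$c=\sqrt{\Delta(1-\Delta)},\qquad c_0=\sqrt{(1-\Delta)/\Delta},\qquad c_1=\sqrt{(1-\varepsilon)/\varepsilon}.$$

The construction below is a Hilbert space form of the conditioning method [14], [15]. A Hilbert space formulation also appears in [7].

### A. Construction

Let $V$ be standard Gaussian and independent of $X$. Let $\mathcal F_0$ be generated by $(X,V)$, and put $\mathcal E_0=L^2(\mathcal F_0)$. Recursively, let $\ell$ map $\mathcal E_j$ isometrically onto a centered Gaussian space $\mathcal G_{j+1}$ independent of $\mathcal F_j$. Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$ and $\mathcal G_{j+1}$, and set

$$\mathcal E_{j+1}=L^2(\mathcal F_{j+1})\ominus\big(L^2(\mathcal F_j)\oplus\mathcal G_{j+1}\big).$$

In $L^2=L^2(\mathcal F_\infty)$, let $\Pi$ be the projection onto $\mathcal G=\bigoplus_j\mathcal G_j$. Then $\ell:\mathcal G^\perp\to\mathcal G$ is unitary. The orthogonal complements

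$$\mathcal R=\{\phi+c_0\ell\phi:\phi\in\mathcal G^\perp\},\qquad \mathcal N=\{\phi-c_0^{-1}\ell\phi:\phi\in\mathcal G^\perp\}\tag{7}$$

represent the row space and the null space of $\mathbf A$. Let $P$ and $Q$ be their projections. Thus $P\phi=\Delta\phi+c\,\ell\phi$ for $\phi\in\mathcal G^\perp$, and

$$\|\Pi U\|^2=(1-\Delta)\|U\|^2\ \text{ on }\mathcal R,\qquad\|\Pi U\|^2=\Delta\|U\|^2\ \text{ on }\mathcal N.\tag{8}$$

For every $U$, we have $\|\Pi U\|=\mathrm E[HU]$ for some standard Gaussian $H$ independent of $X$. Hence, for all $L>0$,

$$\|\Pi(1_SU)\|\le\sqrt\varepsilon\,\|U\|,\qquad\|\Pi U\|\le L\|U\|_{L^1}+\|H1_{|H|>L}\|\,\|U\|.\tag{9}$$

Fix $\chi>0$ with $\Delta':=\mathrm E[\mathrm{dist}(H,\chi\partial F(X))^2]<\Delta$. Subtracting from $H$ its nearest point in $\chi\partial F(X)$ gives

$$\sqrt\Delta\|U\|-2\|PU\|\le\|\Pi U\|\le\sqrt{\Delta'}\|U\|+\chi\,\mathrm E[F'(X;U)].\tag{10}$$

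### B. Relation to Finite Dimension

Consider variables obtained from $X$ and $V$ by finitely many applications of $P$ and of Borel maps $\psi(X;\cdot)$. We require $\psi$ to be uniformly Lipschitz in its remaining arguments, with $\psi(X;0)\in L^2$. Let $\mathcal V$ be the $L^2$ closure of this set.

**Lemma A.1.** Let $\mathbf g$ be a standard Gaussian vector independent of $(\mathbf x,\mathbf P)$. For finitely many $U_i\in\mathcal V$, there are vectors $\mathbf u_i$ on an enlarged probability space such that:

1. the rows $(x_n,g_n,(u_{i,n})_i)$ are i.i.d. copies of $(X,V,(U_i)_i)$;
2. $\|\mathbf P\mathbf u_i-\mathbf u_j\|\to0$ in probability whenever $PU_i=U_j$.

*Proof.* First use induction over a finite construction. We maintain orthonormal $\phi_1,\dots,\phi_m\in\mathcal G^\perp$ such that these and all variables built so far are functions of $X$, $V$ and $H_j=\ell\phi_j$, $j\le m$. The vectors are the same functions of $\mathbf x$, $\mathbf g$ and independent standard Gaussian vectors $\mathbf h_j$.

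We also maintain a revealed $\mathbf P$-invariant subspace of dimension $2m$, with an orthonormal basis within $o_P(1)$ of the vectors representing $\phi_j,H_j$. On it, $\mathbf P$ acts as $P$ up to $o_P(1)$. On its complement, $\mathbf P$ is conditionally a uniform projection of rank $M-m$.

Coordinatewise maps preserve these properties. To apply $P$ to $U$, subtract from $U$ its projection on the $\phi_j$ and $H_j$. Elements of $\mathcal G$ orthogonal to all $H_j$ are independent of $U$, so the remainder lies in $\mathcal G^\perp$. If it vanishes, nothing is needed.

Otherwise, normalize it to $\phi_{m+1}$. By the law of large numbers, its vector is within $o_P(1)$ of a revealed unit vector $\mathbf a$ in the complement. Then

$$\mathbf P\mathbf a=(\Delta+o_P(1))\mathbf a+(c+o_P(1))\mathbf a',$$

where $\mathbf a'$ is conditionally uniform on the unit sphere of a subspace of fixed codimension. Thus $\mathbf a'=\mathbf h_{m+1}+o_P(1)$ for a fresh standard Gaussian vector. Adjoining $\mathbf a$ and $\mathbf a'$ completes the step.

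For $L^2$ limits, approximate by finite constructions, extend each row by its conditional law, and take a diagonal sequence. ∎

## Appendix B: Proof of Theorem III.1

Define $T_1=PX$, $Z_k=\eta(T_k)$, $W_k=T_k-Z_k$ and

$$T_{k+1}=X+Q(Z_k-X)+PW_k .$$

Part 1 follows from Lemma A.1 and the Lipschitz continuity of $\eta$.

### A. Convergence

By (10), the continuous sublinear functional $\mathrm E[F'(X;\cdot)]$ is nonnegative on $\mathcal N$. The Hahn–Banach theorem gives a *certificate*, meaning a variable $\xi\in\mathcal R$ with $\xi\in\partial F(X)$ almost surely. For any certificate, put

$$e_k=Z_k-X,\quad u_k=W_k-\xi,\quad\tau_k=e_k+u_k,\quad\mathcal D(U)=\mathrm E[F'(X;U)-\xi U]\ge0 .$$

Monotonicity gives $e_ku_k\ge0$, and convexity gives $\mathcal D(e_k)\le\langle e_k,u_k\rangle$. Also $\tau_{k+1}=Qe_k+Pu_k$, so

$$\|\tau_k\|^2-\|\tau_{k+1}\|^2=\|Pe_k\|^2+\|Qu_k\|^2+2\langle e_k,u_k\rangle.\tag{11}$$

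From (10),

$$\|U\|\le C\big(\|PU\|+\mathcal D(U)\big).\tag{12}$$

Hence $e_k\to0$ and $Qu_k\to0$. Since $\partial F(z)\subset\partial F(x)$ for $z$ near $x$, the event $\Omega_k=\{W_k\notin\partial F(X)\}$ has probability tending to zero.

The sums $\Sigma_{k,l}=\sum_{j=k}^{l-1}e_j$ satisfy

$$P\Sigma_{k,l}=P(\tau_k-\tau_l),\qquad\mathcal D(\Sigma_{k,l})\le\tfrac12(\|\tau_k\|^2-\|\tau_l\|^2).$$

They are bounded by (12). The variables $u_k$ are uniformly bounded, and $u_kd\le F'(X;d)-\xi d$ outside $\Omega_k$. Therefore, uniformly in $l>k$,

$$\tfrac12\|\tau_k-\tau_l\|^2\le\langle\tau_k,\tau_k-\tau_l\rangle=\langle u_k,\Sigma_{k,l}\rangle+o(1)\le\mathcal D(\Sigma_{k,l})+o(1)\to0 .$$

So $W_k$ converges to a certificate, which proves part 2.

From now on, $\xi$ is this limit. Then $\tau_k\to0$, the sum $\Sigma_k=\sum_{j\ge k}e_j$ converges by (12), and

$$P\Sigma_k=P\tau_k,\qquad\|\Sigma_k\|\le C\|\tau_k\|,\qquad\mathcal D(\Sigma_k)\le\tfrac12\|\tau_k\|^2.\tag{13}$$

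Define

$$\begin{aligned}
\mathsf n_k&=\Sigma_{k+1}-u_k\in\mathcal N,\\
\mathsf r_k&=u_{k+1}-(\Sigma_k-2\Sigma_{k+1}+\Sigma_{k+2})\in\mathcal R.
\end{aligned}\tag{14}$$

These satisfy

$$\tau_{k+1}-e_k=\mathsf r_k,\qquad\tau_{k+1}-u_k=\mathsf n_k-\mathsf n_{k+1}.\tag{15}$$

Split $S^c$ into $O$, where $\xi$ is interior to $\partial F(X)$, and $B$, where it is an endpoint. We must show that $\Pr(B)=0$.

The random cone $K=\{d:F'(X;d)=\xi d\}$ is $\mathbb R$ on $S$, $\{0\}$ on $O$, and a half-line on $B$. Its polar $K^\circ$ contains $u_k$ outside $\Omega_k$. Moreover, $F'(X;d)-\xi d\ge m\,\mathrm{dist}(d,K)$ for some random $m>0$. Split according to whether $m$ exceeds a small constant, and use (13) and the Cauchy–Schwarz inequality. This gives

$$\|\mathrm{dist}(\Sigma_k,K)\|_{L^1}+\|\mathrm{dist}(u_k,K^\circ)\|_{L^1}=o(\|\tau_k\|).\tag{16}$$

### B. The Decay Is at Most Exponential

We show that $r:=\limsup_k\|\tau_k\|^{1/k}\in(0,1]$.

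Since $T_{k+1}=Z_k+P(X+T_k-2Z_k)$, induction shows that $T_k$ is an $\mathcal F_{k-1}$-measurable variable plus some $G_k\in\mathcal G_k$. Here

$$G_1=c\,\ell X,\qquad G_{k+1}=-2c\,\ell\,\Pi_{\mathcal E_k}Z_k,$$

where $\Pi_{\mathcal E_k}$ projects onto $\mathcal E_k$. We have $G_1\ne0$ because $0<\varepsilon<1$. If $G_k\ne0$ and $G_{k+1}=0$, then $\eta(T_k)$ is conditionally affine in $G_k$. This is impossible because $\eta$ is not affine. Thus, by (11),

$$0<\|G_{k+1}\|\le\|T_{k+1}-T_k\|\le\|\tau_k\|.$$

*Case $\Pr(O)>0$.* The variable $(1_S-\varepsilon)G_k$ belongs to $\mathcal E_k$. Pairing it with $Z_k$ and using Gaussian integration by parts gives

$$\|G_{k+1}\|\ge2c\,\|G_k\|\,\mathrm E[(1_S-\varepsilon)\eta'(T_k)].$$

In probability, $\eta'(T_k)\to1$ on $S$ and $\eta'(T_k)\to0$ on $O$. The expectation is therefore at least $\varepsilon\Pr(O)-o(1)$, and $r>0$.

*Case $\Pr(O)=0$.* Now $-K^\circ\subset K$, so $\mathcal D(1_{\Omega_k^c}\mathsf n_k)\le\mathcal D(\Sigma_{k+1})$. Apply the upper bound in (10) to $1_{\Omega_k^c}\mathsf n_k$, and (9) to $1_{\Omega_k}\mathsf n_k$. Since $\langle\xi,\mathsf n_k\rangle=0$, we obtain

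$$\big(\sqrt\Delta-\sqrt{\Delta'}-o(1)\big)\|\mathsf n_k\|\le\tfrac\chi2\|\tau_{k+1}\|^2 .$$

By (15), $\|\tau_{k+1}-u_k\|=o(\|\tau_{k+1}\|)$. Outside $\Omega_k$,

$$|u_k|=\mathrm{dist}(u_k,K)\le|\mathsf n_k|+\mathrm{dist}(\Sigma_{k+1},K).$$

With (16), this gives $\|\tau_{k+1}\|_{L^1}=o(\|\tau_{k+1}\|)$. Since $|e_k|,|u_k|\le|\tau_k|$, (9) shows that $\Pi e_k$ and $\Pi u_k$ are $o(\|\tau_k\|)$. Consequently,

$$\|\tau_{k+1}\|^2=(1-\Delta)\|e_k\|^2+\Delta\|u_k\|^2+o(\|\tau_k\|^2)\ge(c^2-o(1))\|\tau_k\|^2,$$

and again $r>0$.

### C. Weighted Averages

We use Patterson's weighting device [16]. There is a nondecreasing sequence $h_k\ge1$ with

$$h_{k+1}/h_k\to1,\qquad\sum_kh_kr^{-k}\|\tau_k\|=\infty.$$

To construct it, use the ratio $1+1/j$ until a term exceeds one, and then increase $j$.

For $r'>r$, take $a_k\propto h_k(r')^{-k}$ with $\sum_ka_k\|\tau_k\|=1$, and put $a_k=0$ for $k\le0$. In the rest of this appendix, limits are taken as $r'\downarrow r$. Each fixed $a_k$ tends to zero. Hence weighted sums of $o(\|\tau_k\|)$ terms vanish, and

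$$\sum_k|a_{k-1}-ra_k|\,\|\tau_k\|\to0.\tag{17}$$

Let $(\hat u,\hat\Sigma)$ be a weak limit point of $\sum_ka_k(u_k,\Sigma_k)$. By (16) and weak lower semicontinuity, $\hat u\in K^\circ$ and $\hat\Sigma\in K$ almost surely. By (14) and (17),

$$r\hat\Sigma-\hat u\in\mathcal N,\qquad r\hat u-(1-r)^2\hat\Sigma\in\mathcal R.$$

Orthogonality gives

$$r\|\hat u\|^2+r(1-r)^2\|\hat\Sigma\|^2=\big(r^2+(1-r)^2\big)\langle\hat u,\hat\Sigma\rangle\le0 .$$

So $\hat u=0$. Then $\hat\Sigma\in\mathcal N$ and $\mathcal D(\hat\Sigma)=0$, so $\hat\Sigma=0$ by (12).

On a half-line with direction $\iota=\pm1$, every real $d$ satisfies $|d|\le\iota d+2\,\mathrm{dist}(d,\iota\mathbb R_+)$. Weak convergence to zero and (16) therefore imply

$$\sum_ka_k\big(\|1_{S^c}\Sigma_k\|_{L^1}+\|1_{S\cup B}u_k\|_{L^1}\big)\to0.\tag{18}$$

### D. Exclusion of the Boundary

Suppose $\Pr(B)>0$. The next lemma is modeled on the Hautus observability test of control theory and is proved in Appendix C.

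**Lemma B.1.** For each complex $\mu\ne0$, the operator

$$\mathsf M(\mu)(\mathsf r,\mathsf n)=\Big(\Pi1_{S^c}(\mathsf r+\mu\mathsf n),\ \Pi1_S\big(\mu\mathsf r+(1-\mu)^2\mathsf n\big),\ \Pi1_B\mathsf r,\ \Pi1_B\mathsf n\Big)$$

is bounded below on the complexification of $\mathcal R\times\mathcal N$.

Write $\mathsf M(\mu)=\sum_{j=0}^2\mu^j\mathsf M_j$ and $\mathsf y_k=(\mathsf r_k,\mathsf n_k)$. From (14),

$$\mathsf r_k+\mathsf n_{k+1}=2\Sigma_{k+1}-\Sigma_k,\qquad\mathsf r_{k+1}+\mathsf n_k-2\mathsf n_{k+1}+\mathsf n_{k+2}=2u_{k+1}-u_k .$$

Thus (9), (17) and (18) give

$$\sum_{k\in\mathbb Z}\Big\|\sum_{j=0}^2r^j\mathsf M_j\,a_{k+j}\mathsf y_{k+j}\Big\|\to0 .$$

The left inverse $(\mathsf M^*\mathsf M)^{-1}\mathsf M^*$ is smooth on the circle $|\mu|=r$, so its Fourier coefficients are summable in operator norm. Convolving with them yields $\sum_ka_k\|\mathsf y_k\|\to0$.

Let $\eta$ have $n_0$ affine pieces, and put

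$$\zeta_k=\sum_{j=0}^{n_0}\big(|\tau_{k+j+1}-e_{k+j}|+|\tau_{k+j+1}-u_{k+j}|\big).$$

By (15) and (17), $\sum_ka_k\|\zeta_k\|\to0$. We claim that $|\tau_k|\le2^{n_0+3}\zeta_k$ pointwise.

Since $\tau=e+u$, we have $|\tau_{k+j}-2^{-j}\tau_k|\le\zeta_k$ for $j\le n_0+1$. If the claim fails, then $\tau_k,\dots,\tau_{k+n_0+1}$ is monotone, with every step larger than $2\zeta_k$ in magnitude. Two consecutive terms among $T_k,\dots,T_{k+n_0}$ must then lie in the same piece of $\eta$. On each piece, either $e$ or $u$ is constant. The following step therefore has magnitude at most $\zeta_k$, which is impossible.

The claim contradicts $\sum_ka_k\|\tau_k\|=1$. Hence $\Pr(B)=0$. ∎

## Appendix C: Proof of Lemma B.1

Absorb $\mu$ into $\mathsf n$, and put $\vartheta=(1-\mu)^2/\mu^2$. Take a bounded sequence $(\mathsf r,\mathsf n)$ whose images tend to zero. It suffices to show that the sequence itself tends to zero.

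Let $p_0=\Pi1_{S^c}\mathsf n$ and $p_1=\Pi1_S\mathsf n$. Then

$$\Pi1_{S^c}\mathsf r=-p_0+o(1),\qquad\Pi1_S\mathsf r=-\vartheta p_1+o(1).$$

The variable $\varphi=c_11_S-c_1^{-1}1_{S^c}$ has mean zero and variance one, and is independent of $\mathcal G$. Hence $\varphi\mathcal G\subset\mathcal G^\perp$, and the projection onto $\varphi\mathcal G$ is $U\mapsto\varphi\Pi(\varphi U)$.

For $\psi=\alpha_1\mathsf r+\alpha_2\mathsf n$ and $\boldsymbol\alpha=(\alpha_1,\alpha_2)^\top$, (7) gives

$$\ell(I-\Pi)\psi=-(p_0,p_1)\mathbf M_1\boldsymbol\alpha+o(1),\qquad\Pi(\varphi\psi)=(p_0,p_1)\mathbf M_2\boldsymbol\alpha+o(1),$$

where

$$\mathbf M_1=\begin{pmatrix}c_0^{-1}&c_0\\ \vartheta c_0^{-1}&c_0\end{pmatrix},\qquad\mathbf M_2=\begin{pmatrix}c_1^{-1}&-c_1^{-1}\\-\vartheta c_1&c_1\end{pmatrix}.$$

Both determinants equal $1-\vartheta$. Therefore $\det(\mathbf M_1-\Lambda\mathbf M_2)$ has a root with $|\Lambda|\le1$. Indeed, its roots have product one if $\vartheta\ne1$, and zero is a root otherwise. Choose $\boldsymbol\alpha\ne\mathbf 0$ with $\mathbf M_1\boldsymbol\alpha=\Lambda\mathbf M_2\boldsymbol\alpha$. The first row shows that $\alpha_1\ne\alpha_2$.

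With this choice,

$$\|\psi-\Pi\psi-\varphi\Pi(\varphi\psi)\|^2=\|(I-\Pi)\psi\|^2-\|\Pi(\varphi\psi)\|^2\le o(1).$$

Thus $1_{S^c}\psi=1_{S^c}G+o(1)$ for some $G$ in the complexification of $\mathcal G$.

Gaussian anticoncentration gives $\|1_BG\|^2\ge c_B\|G\|^2$, where $c_B>0$ depends only on $\Pr(B)$. On the other hand,

$$\|1_BG\|^2=\langle\Pi1_B\psi,G\rangle+o(1)\to0.$$

So $1_{S^c}\psi\to0$. Since $\Pi1_{S^c}\psi=(\alpha_2-\alpha_1)p_0+o(1)$, we get $p_0\to0$.

Now (8) and (9) give $\sqrt\Delta\|\mathsf n\|\le\sqrt\varepsilon\|\mathsf n\|+o(1)$, so $\mathsf n\to0$. Then $\Pi\mathsf r\to0$, and $\mathsf r\to0$ by (8). ∎

## Appendix D: Proof of Theorem III.2

We use the following standard facts.

- The extreme eigenvalues of $\mathbf A\mathbf A^\top$ converge to $(1\pm\sqrt\Delta)^2$. The normalized traces of its inverse and squared inverse converge to $(1-\Delta)^{-1}$ and $(1-\Delta)^{-3}$ [17].
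- Any fixed $j\le M$ columns of $\mathbf A$ have least singular value at least $\sqrt{M/N}-\sqrt{j/N}-a$, except with probability $e^{-Na^2/2}$ [18].

We also write $S$ for the set of indices at which $x_n$ is not a breakpoint. Since $\varepsilon<\Delta$, a union bound gives $\kappa_0>0$ such that, w.p.a. 1,

$$\|\mathbf a\|\le C\|\mathbf P\mathbf a\|\quad\text{whenever $\mathbf a$ has at most $\kappa_0N$ nonzero entries outside $S$.}\tag{19}$$

Constants below are independent of $t$, $\sigma$, $\lambda$ and $N$.

### A. The Perturbation

Let $k_N\to\infty$ so slowly that $\|\bar{\mathbf w}^{(k_N)}-\bar{\mathbf w}^{(k)}\|\to\|\xi-W_k\|$ in probability for each fixed $k$. Put

$$\boldsymbol\zeta=\gamma^{-1}\mathbf P\bar{\mathbf w}^{(k_N)},\qquad\boldsymbol\Gamma=\sigma^{-1}\big(\mathbf A^+\mathbf v-\lambda(\mathbf A^\top\mathbf A)^+\boldsymbol\zeta\big).$$

The vector $\boldsymbol\zeta$ depends only on $(\mathbf x,\mathbf P)$, and $\|\boldsymbol\zeta\|^2\to q$. Given $(\mathbf x,\mathbf P)$, the law of $\mathbf A$ is invariant under rotations of its row space.

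The trace limits therefore show that the projection of $\boldsymbol\Gamma$ on $\boldsymbol\zeta$ is $-\theta\boldsymbol\zeta+o_P(1)$, and that

$$\|\boldsymbol\Gamma\|^2\to\frac{\Delta+\theta^2q}{1-\Delta}=\theta^2q+\Delta\nu^2.$$

The remaining component has a uniform direction in the part of the row space orthogonal to $\boldsymbol\zeta$. Hence

$$\boldsymbol\Gamma=\nu\mathbf P\mathbf g-\theta\boldsymbol\zeta+o_P(1),\tag{20}$$

with $\mathbf g$ standard Gaussian and independent of $(\mathbf x,\mathbf P)$.

### B. The Plateau Variables

Let $\phi=\nu1_{S^c}V+(\theta/b)1_Sf'(X)$. On $\mathcal G$, the map

$$G\mapsto\frac{c_0}{1-\varepsilon}\,\ell\big[\phi-(1_S-\varepsilon)G\big]$$

is a contraction with constant $c_0/c_1<1$. Its fixed point $G$ lies in $\mathcal V$, since $\ell=(P-\Delta)/c$ on $\mathcal G^\perp$. Taking norms gives

$$\|G\|^2=\frac{(1-\Delta)\|\phi\|^2}{(1-\varepsilon)(\Delta-\varepsilon)}.$$

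By (7), $U=\phi+1_{S^c}G$ belongs to $\mathcal R$, and $\Pi U=(1-\varepsilon)G$. Since $P\Pi U=(1-\Delta)U$, we get $P(U-G)=bU$. Define

$$Y=\nu V-(U-G)=1_S\big(\nu V+G-\theta f'(X)/b\big),\qquad D=bU-\theta\xi/\gamma .$$

Then $D\in\mathcal R$ vanishes on $S$, and

$$PY+D=\nu PV-\theta\xi/\gamma.\tag{21}$$

The Gaussian $\nu V+G$ is independent of $X$ and has variance $\omega^2$. So $Y$ has the law stated in the theorem, and $\|Y\|^2=R_z$.

The pair $(X,\xi)$ is independent of $V$, because (3) does not involve $\mathbf g$. It follows that

$$\langle D,V\rangle=(\Delta-\varepsilon)\nu,\qquad\langle bU,\xi/\gamma\rangle=\langle U-G,\xi/\gamma\rangle=\theta q_S/b.$$

Pairing (21) with $D$ gives $\|D\|^2=R_s-R_z$. Hence $\|Y+D\|^2=R_s$.

### C. Localization

Let $\boldsymbol\xi,\mathbf Y,\mathbf D$ be the vectors given by Lemma A.1 for the $\mathbf g$ in (20). In the rest of this appendix, put

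$$e_k=\mathbf z^{(k)}-\mathbf x,\qquad u_k=\mathbf w^{(k)}-\boldsymbol\xi,\qquad\tau_k=e_k+u_k.$$

A dot denotes a forward difference, as in $\dot e_k=e_{k+1}-e_k$.

Fix a small $t$, and then a sufficiently small $\sigma$. The following estimates hold w.p.a. 1 for all $k\in[t^2/\sigma,3t/\sigma]$.

We have $\mathbf J=\mathbf Q+\rho(\mathbf A^\top\mathbf A)^++O(\rho^2)$. Comparing (2) with (3) and using nonexpansiveness gives $\|\mathbf t^{(k)}-\bar{\mathbf t}^{(k)}\|\le Ck\sigma$. Theorem III.1, (20) and (21) then give

$$\|\tau_k\|\le Ck\sigma,\qquad\tau_{k+1}=\mathbf Qe_k+\mathbf Pu_k+\sigma(\mathbf P\mathbf Y+\mathbf D)+O(t\sigma),\qquad\|\mathbf Q\mathbf D\|\le t.\tag{22}$$

By part 3 of Theorem III.1, the distance $m$ from $X+\xi$ to the breakpoints of $\eta$ is almost surely positive. Let $m_n$ be its coordinate copies, and put $I_k=\{n:|\tau_{k,n}|\ge m_n\}$. Then

$$|I_k|/N\le\Pr(m\le\sqrt t)+Ct.$$

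Outside $I_k$, the vector $e_k$ vanishes on $S^c$ and $u_k$ vanishes on $S$. Thus (19) applies to $\dot e_k$ and to $\tilde e_k:=e_k-\sigma\mathbf Y$.

As $\theta$ varies, $Y$ and $D$ stay in a compact subset of $L^2$. By uniform integrability, there is $\kappa=\kappa(t)\in[t,1]$, tending to zero with $t$, such that

$$|\langle\mathbf D,\tilde e_k\rangle|\le\kappa\|\tilde e_k\|,\qquad|\langle\mathbf Y,u_k\rangle|\le\kappa\|u_k\|.\tag{23}$$

Put $d_k=\dot\tau_k-\sigma\mathbf D$. Up to errors $O(t\sigma)$, (22) gives

$$d_k=-\mathbf P\tilde e_k-\mathbf Qu_k,\qquad\mathbf Qu_{k+1}=-\mathbf Q\dot e_k,\qquad\mathbf P\dot u_k=\sigma\mathbf D-\mathbf P\tilde e_{k+1}.\tag{24}$$

In particular, $\|\tilde e_k\|\le C(\|d_k\|+t\sigma)$.

### D. Reaching and Staying on the Plateau

Define the Bregman gap

$$\Phi_k=\frac1N\sum_n\big(F(x_n)-F(z_n^{(k)})\big)+\langle\mathbf w^{(k)},e_k\rangle.$$

Convexity gives $0\le\Phi_k\le\langle u_k,e_k\rangle$ and $\Phi_{k+1}-\Phi_k\le\langle\dot u_k,e_{k+1}\rangle$. The computation in (11), together with (22), yields

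$$\Phi_k+\tfrac12\|\dot\tau_k\|^2\le\|\tau_k\|^2-\|\tau_{k+1}\|^2+Ck\sigma^2 .$$

Summing over $[t^2/\sigma,2t^2/\sigma]$, we find $k_1$ in this interval with

$$\Phi_{k_1}+\|\dot\tau_{k_1}\|^2\le Ct^2\sigma.$$

Put $k_2=\lfloor t/\sigma\rfloor-1$. All sums below run over $k_1\le k<k_2$. Firm nonexpansiveness gives

$$\|\dot\tau_k-\dot\tau_{k+1}\|^2\le\|\dot\tau_k\|^2-\|\dot\tau_{k+1}\|^2.$$

By (2), $\dot\tau_k-\dot\tau_{k+1}=\mathbf P\dot e_k+\mathbf Q\dot u_k+O(\sigma\|\dot\tau_k\|)$. Using (19), we obtain

$$\sum\big(\|\dot e_k\|^2+\|\mathbf Q\dot u_k\|^2\big)\le Ct^2\sigma.\tag{25}$$

Next, sum the increments of $\Phi_k$ and use (23) and (24):

$$0\le\Phi_{k_2}\le\Phi_{k_1}-\sum\|\mathbf P\tilde e_{k+1}\|^2+\sum\big(C\kappa\sigma+\|\mathbf Q\dot u_k\|\big)\|\tilde e_{k+1}\|+\sigma\langle u_{k_2}-u_{k_1},\mathbf Y\rangle .$$

The last term is at most $C\kappa t\sigma$. By (19), (25) and Young's inequality, $\sum\|\tilde e_{k+1}\|^2\le C\kappa t\sigma$. Then (24) and (25) give the same bound for $\sum\|d_{k+1}\|^2$. Some $k_3\in(k_1,k_2]$ therefore satisfies $\|d_{k_3}\|^2\le C\kappa\sigma^2$.

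Finally, (22)–(24) imply

$$\|\dot\tau_k\|^2=\sigma^2\|\mathbf D\|^2+\|d_k\|^2+O\big(\kappa\sigma(\|d_k\|+\sigma)\big).$$

The left side is nonincreasing in $k$. Hence $\|d_k\|+\|\tilde e_k\|\le C\sqrt\kappa\,\sigma$ for all $k_3\le k\le2t/\sigma$. Since

$$\mathbf z^{(k)}-\mathbf x=\sigma\mathbf Y+\tilde e_k,\qquad\mathbf s^{(k+1)}-\mathbf x=\sigma(\mathbf Y+\mathbf D)+\tilde e_k+d_k,$$

the law of large numbers proves the theorem. ∎

## Appendix E: Proofs of the Lower Bounds

### A. Proof of Theorem IV.1

Define the convex functional

$$\mathcal L(e)=\tfrac12\big(\beta(e)\big)_+^2,\qquad\beta(e)=\sqrt\Delta\sqrt{\|e\|^2+\sigma^2}-\langle H,e\rangle.$$

After minimization over $e$, the objective in (5) is smooth and strongly concave in $\beta$. If an optimizer has $\beta>0$, stationarity gives $\alpha^2=\|e\|^2+\sigma^2$, $\beta=\beta(e)$, and

$$\beta\big(H-\sqrt\Delta\,e/\alpha\big)=\rho\,(X+e-\tilde Z_k+\tilde W_k).\tag{26}$$

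If it has $\beta=0$, then $e=\tilde Z_k-\tilde W_k-X$. The nonpositive derivative in $\beta$ gives $\mathcal L(e)=0$, and $\alpha=\sqrt{\|e\|^2+\sigma^2}$ is also optimal. In both cases,

$$e=\mathrm{prox}_{\mathcal L/\rho}(\tilde Z_k-\tilde W_k-X).$$

The predicted process is thus ADMM on $L^2$, and $\tilde T_k=\tilde Z_k+\tilde W_k$ follows a firmly nonexpansive map.

Choose $\xi^\circ\in\partial F(X)$ with $\|H-\chi\xi^\circ\|^2=\Delta'$. The map moves $X+\xi^\circ$ by the minimizer of

$$\mathcal L(e)/\rho+\tfrac12\|e\|^2+\langle\xi^\circ,e\rangle.$$

Because $\chi\langle\xi^\circ,e\rangle\ge(\sqrt\Delta-\sqrt{\Delta'})\|e\|-\beta(e)$, this objective is at least $\|e\|/C-C\rho$. At $e=\sigma H/c_0$, where $\beta(e)=0$, it is $O(\sigma)$. So $X+\xi^\circ$ moves by $O(\sigma)$.

Sum the firm nonexpansiveness inequality relative to this point over at most $1/\sigma$ steps. Since step lengths are nonincreasing,

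$$\|\tilde S_{k+1}-\tilde Z_k\|^2=\|\tilde T_{k+1}-\tilde T_k\|^2\le C(k^{-1}+\sigma).$$

Suppose the theorem fails along a sequence with $k\to\infty$ and $\sigma\to0$. Then $e=\tilde S_{k+1}-X=O(\sigma)$, so $\tilde Z_k\to X$. The variable $W'=\tilde W_k+\tilde S_{k+1}-\tilde Z_k$ is consequently within $o(1)$ of a selection of $\partial F(X)$. In particular, $\liminf\|W'\|^2\ge\gamma^2q_S>0$.

By (26), $\beta>0$ and $\rho/\beta$ is bounded. Therefore

$$\frac{\Delta\|e\|^2}{\|e\|^2+\sigma^2}=\Big\|H-\frac\rho\beta W'\Big\|^2\ge\Delta_f-o(1).$$

This gives $\|e\|^2\ge(R_f-o(1))\sigma^2$, a contradiction. ∎

### B. Proof of Proposition V.1

It suffices to consider sequences with $\mathrm{MSE}=O(\sigma^2)$, for which $\tau\to0$. Put $U=X+\tau H$ and $\phi(u)=(u-\eta_*(u))/\tau$. The function $\phi$ is nondecreasing, and

$$\mathrm{MSE}/\tau^2=\mathrm E[(H-\phi(U))^2].$$

Pass to a subsequence along which $(\phi(\sqrt\tau))_+\to\chi_1$ and $(-\phi(-\sqrt\tau))_+\to\chi_2$ in $[0,\infty]$.

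Conditionally on $X=0$, monotonicity and Fatou's lemma bound the lower limit of this expectation from below by

$$\mathrm E[(H-\chi_1)_+^2]+\mathrm E[(H-\chi_2)_+^2].$$

Conditionally on $X\ne0$, write $H=\tau U/(1+\tau^2)+H'$, where $H'$ is independent of $U$ and has variance $1/(1+\tau^2)$. The same argument gives the lower bound $1+(\chi_1^2+\chi_2^2)/2$. Thus

$$\liminf\frac{\mathrm{MSE}}{\tau^2}\ge\frac{\Psi(\chi_1)+\Psi(\chi_2)}2\ge\Delta_f .$$

Substituting $\Delta\tau^2=\sigma^2+\mathrm{MSE}$ proves the proposition. ∎

## References

[1] R. Hayakawa, "Asymptotic performance prediction for ADMM-based compressed sensing," *IEEE Trans. Signal Process.*, 2022; arXiv:2009.08545.

[2] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[3] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, 2018.

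[4] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[5] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[6] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

[7] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," arXiv:2507.19611.

[8] C. Molinari, M. Massias, L. Rosasco, and S. Villa, "Iterative regularization for low complexity regularizers," arXiv:2202.00420.

[9] S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, "Sparse recovery via differential inclusions," *Appl. Comput. Harmon. Anal.*, 2016.

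[10] T. Vaškevičius, V. Kanade, and P. Rebeschini, "Implicit regularization for optimal sparse recovery," *NeurIPS*, 2019.

[11] J. Gao, C. Molinari, S. Villa, and J. Liang, "Model consistency of the iterative regularization of dual ascent for low-complexity regularization," arXiv:2504.11254.

[12] L. Demanet and X. Zhang, "Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit," arXiv:1301.0542.

[13] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and ADMM," arXiv:1606.02116.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[16] S. J. Patterson, "The limit set of a Fuchsian group," *Acta Math.*, 1976.

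[17] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
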